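\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,amsthm,xspace}
\usepackage[algo2e,vlined,linesnumbered,tworuled]{algorithm2e}

\newcommand{\IMA}{\textsc{IMA}\xspace}
\newcommand{\MIMA}{\textsc{MultiIMA}\xspace}
\newcommand{\MCI}{\textsc{MCI}\xspace}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\inn}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\In}{\mathrm{In}}
\newcommand{\Out}{\mathrm{Out}}
\newcommand{\Val}{\mathrm{Val}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\title{Recommending links to spread many contents:\\ tight approximation thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Recommending links to maximize influence is well understood when there is one seed set and every new link leaves a seed, because the objective is then submodular. We study the non-submodular problem in which many contents spread from their own seed sets under the Independent Cascade model, links can be placed anywhere, and the total expected spread is to be maximized within a budget.

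The existing network is arbitrary. We assume that any two users not joined by a sufficiently strong edge can be linked, and that the probabilities and costs of new links are given by matrices of fixed rank whose entries are at least a fixed positive constant. If link probabilities are at most $q$, we give a randomized polynomial-time algorithm with approximation factor $\big((1-\ee^{-q/2})/q\big)^2-\epsilon$. The constant lies between $0.154$ and $1/4$. Improving it is $NP$-hard, even when costs are unit and all edges and links have the same probability $q<1$.

We also settle the approximability of Maximum Connectivity Improvement, the problem of adding $k$ edges to a directed graph to maximize the weight of the reachable pairs. Its threshold for randomized algorithms is $(1-1/\ee)^2$, unless $NP\subseteq BPP$.
\end{abstract}

\section{Introduction}

The links that a social network recommends determine how far its contents travel. D'Angelo, Severini, and Velaj~\cite{DSV19} proposed choosing them with this effect in mind. In their \emph{Influence Maximization with Augmentation} problem (\IMA), one content spreads from a seed set under the Independent Cascade Model (ICM), and a budget is spent on new links that leave the seeds. The spread is a submodular function of these links, and greedy algorithms achieve a factor of $1-1/\ee-\epsilon$.

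The motivation given in~\cite{DSV19} is broader: to improve the ability of the network as a whole to spread information. A network carries many contents, and a link that leaves the author of one of them is an ordinary link for all the others. Such links complement each other, since one may be useless until another brings a content to its tail. Submodularity is lost, and the greedy analysis with it.

In this paper we study this problem, which we call \MIMA. We are given several seed sets, we may add links anywhere, and we maximize the sum of the expected spreads. We determine its approximation threshold when all pairs of users are eligible and the probabilities and costs of new links have bounded rank and are bounded away from zero. Examples are uniform probabilities, sums or products of a sender's and a receiver's score, block models, and inner products of feature vectors of fixed dimension.

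\subsection{Related works}

Chen, Song, and Tang~\cite{CST24} give a fast algorithm for \IMA and observe that the factor $1-1/\ee$ is optimal. Variants in the Linear Threshold Model~\cite{CDV19} and with a choice of seeds~\cite{DSV17} keep the requirement that links leave the seeds.

Chaoji et al.~\cite{CRRB12} introduced the sum of the spreads of many contents as an objective, with a cap on the new links of each user in place of a global budget. They obtain a constant factor after replacing the diffusion process by a restricted path model. Yang et al.~\cite{Y19} give a data-dependent guarantee for content spread. Sheldon et al.~\cite{S10} show that submodularity fails in a general design problem for cascades. Castiglioni et al.~\cite{CFGL} prove that, with arbitrary link probabilities, the increase in spread cannot be approximated within any constant.

When all probabilities are $1$ and every node has its own content, we obtain the \emph{Maximum Connectivity Improvement} problem (\MCI) of Cor\`o, D'Angelo, and Pinotti~\cite{CDP20}. They prove that exceeding $1-1/\ee$ is $NP$-hard, and they achieve this factor on acyclic graphs with one source, one sink, or two sources. Its parameterized complexity is studied in~\cite{CDM19}. We know of no earlier constant-factor approximation for \MCI on general graphs, or for \MIMA even with uniform probabilities.

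The closest work in technique is that of Bhaskara et al.~\cite{B24}, who add edges to an undirected network to raise the \emph{minimum} connection probability. They route new edges through a star and bound the optimum by a disjoint-paths argument, and we use both ideas. Their guarantees depend on $k$ and either exceed the budget or lose a power of the optimum.

\subsection{Our results}

Let
\[
\tau(q)=\left(\frac{1-\ee^{-q/2}}{q}\right)^2 .
\]
This function decreases from $1/4$, its limit at $0$, to $\tau(1)=0.1548\ldots$.

Fix $d$ and $0<\beta\le q\le1$. Suppose that link probabilities lie in $[\beta,q]$, that costs lie in $[\beta,1]$, that both have rank at most $d$, and that any pair not joined by an edge of probability at least $\beta$ can be linked. We give a randomized $(\tau(q)-\epsilon)$-approximation algorithm for \MIMA (Section~\ref{sec:alg}). The parameters $d$ and $\beta$ affect only the running time. The algorithm builds a small relay. It spends half of the budget on links out of the relay, and then chooses the links into the relay as an approximate best response.

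Splitting the budget in this way looks wasteful, since a link of an optimal solution can both collect contents and deliver them. We show that the loss cannot be avoided. Achieving $\tau(q)+\epsilon$ is $NP$-hard, even with unit costs and one probability $q<1$ on all edges and links (Section~\ref{sec:hard}). By continuity, $\tau(q)$ is the threshold of the class above whenever $\beta<1$. If every node is the only seed of its own content and all probabilities equal $p<1$, the threshold lies between $\tau(p)\ge 1/4-p/8$ and $1/4$. Without the rank bound, no factor independent of $\beta$ is possible.

Finally, we give a randomized $((1-1/\ee)^2-\epsilon)$-approximation for \MCI on all directed graphs, and we prove that $(1-1/\ee)^2+\epsilon$ is $NP$-hard (Section~\ref{sec:mci}). Thus, when every node has its own content, the threshold jumps from at most $1/4$ for $p<1$ to $0.3995\ldots$ at $p=1$.

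As in~\cite{DSV19,CDP20}, all factors refer to the total spread and not to its increase. Our algorithms enumerate all solutions when the budget is below a constant, so the degree of their running time depends on the fixed parameters.

\section{Preliminaries}\label{sec:prel}

An instance of \MIMA consists of a directed graph $G=(V,E)$ with a probability on each edge, nonempty seed sets $A_1,\dots,A_m\subseteq V$, a budget $k$, and a set of ordered pairs of distinct nodes, called \emph{candidates}. Two $V\times V$ matrices give the probability $p(u,v)$ and the cost $c(u,v)$ of a candidate $(u,v)$. We call $u$ its \emph{tail} and $v$ its \emph{head}. We say \emph{edge} for an element of $E$ and \emph{link} for a chosen candidate.

We use the live-edge description of ICM~\cite{KKT15}. Each edge and link is \emph{live} independently with its probability. A link parallel to an edge has its own coin. For a set $S$ of links,
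\[
\sigma(S)=\sum_{i=1}^m\sum_{v\in V}\PP[\,A_i\text{ reaches }v\text{ by live edges and live links of }S\,].
\]
The goal is to maximize $\sigma(S)$ subject to $c(S)\le k$. We write $\OPT$ for the optimum and $\sigma_0=\sigma(\emptyset)\ge1$.

A \emph{$(d,\beta,q)$-instance} satisfies two conditions.
\begin{enumerate}
\item The matrices $p$ and $c$ have rank at most $d$, and their entries lie in $[\beta,q]$ and $[\beta,1]$, respectively.
\item Every ordered pair of distinct nodes is a candidate or is joined by an edge of probability at least $\beta$.
\end{enumerate}
An instance is \emph{$p$-uniform} if all edges and links have probability $p$, all costs are $1$, and the candidates are the non-edges. It is then a $(1,\beta,q)$-instance for all $\beta\le p\le q$. An instance is \emph{all-pairs} if its seed sets are the singletons $\{v\}$, $v\in V$.

We denote by $X$ the random graph of live edges of $G$, without links. We write $U\to U'$ if some node of $U$ reaches some node of $U'$ in $X$, possibly by a path of length zero. The functions
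\[
\inn(T)=\sum_i\PP[A_i\to T],\qquad \out(H)=\sum_v\PP[H\to v]
\]
are monotone and submodular. We use three standard facts.
\begin{itemize}
\item \emph{Harris's inequality}~\cite{H60}. Increasing events $\mathcal A,\mathcal B$ of independent coins satisfy $\PP[\mathcal A\cap\mathcal B]\ge\PP[\mathcal A]\,\PP[\mathcal B]$.
\item \emph{The Efron--Stein inequality}~\cite[Section~3.1]{BLM13}. If $L$ contains each item $e$ independently, then $\mathrm{Var}f(L)\le\sum_e\EE\big[(f(L)-f(L\setminus\{e\}))^2\big]$.
\item \emph{Scaling}~\cite{CCPV11}. Let $f$ be nonnegative, monotone and submodular, and let $L$ be as above. If the probability of each item changes to at least $\eta\le 1$ times its old value, then $\EE f(L)$ changes to at least $\eta$ times its old value.
\end{itemize}

Every function that we evaluate on $G$ is the expectation of a variable in $[0,m|V|]$ that can be sampled, and it has at most $2^{|V|^2}$ possible arguments. By Hoeffding's inequality, polynomially many samples approximate it on all arguments, within any inverse polynomial additive error, with high probability. We assume that this event holds.

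\section{The \MIMA problem}

\subsection{Hardness of approximation}\label{sec:hard}

\begin{theorem}\label{th:hard}
Let $\epsilon>0$ and let $p\in(0,1)$ be rational. It is $NP$-hard to approximate \MIMA
\begin{itemize}
\item[(i)] within $\tau(p)+\epsilon$ on $p$-uniform instances;
\item[(ii)] within $1/4+\epsilon$ on $p$-uniform all-pairs instances;
\item[(iii)] within $\epsilon$, for some $\beta=\beta(\epsilon)>0$, on instances that satisfy the definition of a $(d,\beta,1)$-instance except for the rank bound, even with one seed and unit costs.
\end{itemize}
\end{theorem}

We reduce from \emph{Label Cover}. An instance is a simple biregular bipartite graph with sides $Y$ and $W$, and a map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling $\ell$ satisfies $e=(y,w)$ if $\pi_e(\ell(y))=\ell(w)$. For every $\gamma>0$ there are fixed alphabets for which it is $NP$-hard to distinguish \emph{yes-instances}, where some labeling satisfies all edges, from \emph{no-instances}, where none satisfies more than a $\gamma$ fraction~\cite{ALMSS98,R98,F98}.

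Fix a small $\delta>0$ and choose the following constants in order. Let $D=\lceil1/\delta\rceil$ and $\Delta=\lceil\ln(1/\delta)/p\rceil$. Take $r$ with $(1-1/r)^{r\alpha}\ge\ee^{-\alpha}-\delta/3$ for all $\alpha\in[0,2]$, and let $C=\lceil6r/\delta\rceil$. Take $C'$ large and then $\gamma$ small, so that
\begin{equation}\label{eq:const}
r^2C^2\gamma\le\frac\delta3,\qquad \frac{\Delta C}{p}\left(\frac{2D}{C'}+CC'\gamma\right)\le\frac\delta2 .
\end{equation}
Replacing vertices by copies, and edges by complete bipartite graphs between the copies, preserves the optimum of Label Cover. Hence we may assume that $n:=|Y|=D|W|$, that $n\ge4\delta^{-3}$, and that the degree $\kappa$ of the vertices of $Y$ is at least $\Delta/p$.

We first build a set system in the manner of Feige~\cite{F98}. Its universe $\Omega$ consists of the tuples $\omega=(w,e_1,\dots,e_r,x)$, where $e_j=(y_j,w)$ are edges at $w$, not necessarily distinct, and $x:\Sigma'\to\{1,\dots,r\}$. Let $\mu$ be the uniform measure on $\Omega$. For $s=(y,a)\in Y\times\Sigma$, let
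\[
B_s=\{\omega:\ y_j=y\text{ and }x(\pi_{e_j}(a))=j\text{ for some }j\}.
\]
Each $y_j$ is uniform in $Y$. So $\mu(B_s)\le1/n$, and the sets of one vertex $y$ together have measure at most $r/n$. If $\ell$ satisfies all edges, the $n$ sets $B_{y,\ell(y)}$ cover $\Omega$: take $j=x(\ell(w))$.

\begin{lemma}\label{lem:sets}
In a no-instance the following hold.
\begin{itemize}
\item[(a)] Given lists $\Lambda(y)\subseteq\Sigma$ of size at most $C_1$ and $\Lambda'(w)\subseteq\Sigma'$ of size at most $C_2$, at most a $C_1C_2\gamma$ fraction of the edges $e=(y,w)$ have $\pi_e(\Lambda(y))\cap\Lambda'(w)\ne\emptyset$.
\item[(b)] For $\alpha\le2$, any $\alpha n$ of the sets $B_s$ cover measure at most $1-\ee^{-\alpha}+\delta$.
\end{itemize}
\end{lemma}
\begin{proof}
For (a), label each vertex by a random element of its list.

For (b), let $\Lambda(y)$ list the chosen sets of $y$. At most $2n/C$ lists have more than $C$ elements, and their sets cover measure at most $2r/C\le\delta/3$. Empty these lists. Apply (a) with $\Lambda'(w)=\pi_{e'}(\Lambda(y'))$, for a random edge $e'=(y',w)$ at each $w$. It shows that two given lists among $\pi_{e_1}(\Lambda(y_1)),\dots,\pi_{e_r}(\Lambda(y_r))$ intersect with probability at most $C^2\gamma$. When all are disjoint, $\omega$ is uncovered with probability at least $(1-1/r)^{\sum_j|\Lambda(y_j)|}$ over $x$. By Jensen's inequality, the measure not covered by the remaining lists is at least $(1-1/r)^{r\alpha}-r^2C^2\gamma\ge\ee^{-\alpha}-2\delta/3$.
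\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
All edges have probability $p$. A \emph{strong connection} consists of enough disjoint two-edge paths that one of them is live with probability at least $1-\delta$. A \emph{weak connection} is one path, whose length is chosen so that it is live with probability $\theta\in[\Delta/\kappa,\Delta/(p\kappa)]$. Each connection has its own inner nodes. The network contains:
\begin{itemize}
\item nodes $t_s$ and $h_s$ for each $s\in Y\times\Sigma$, nodes $u_{w,b}$ for each $(w,b)\in W\times\Sigma'$, and a node $o$;
\item for each $\omega\in\bigcup_sB_s$, a \emph{collector} $g_\omega$ with edges to $N$ private \emph{leaves};
\item strong connections from $h_s$ to $o$ and to every $g_\omega$ with $\omega\in B_s$;
\item a weak connection from $u_{w,\pi_e(a)}$ to $t_{y,a}$, for each edge $e=(y,w)$ and each $a\in\Sigma$.
\end{itemize}
The budget is $k=n+|W|\le(1+\delta)n$.

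\medskip\noindent\emph{Part (i).} The seed sets are the nonempty sets $A_\omega=\{t_s:\omega\in B_s\}$. Let $\Val(S)$ be the probability that $A_\omega$ reaches $g_{\omega'}$ after adding $S$, for independent uniform $\omega,\omega'\in\Omega$. A leaf that is not the head of a link is reached with $p$ times the probability of its collector. The number of other nodes does not depend on $N$. So, for a polynomially large $N$, every feasible $S$ has $\sigma(S)=pN|\Omega|^2(\Val(S)\pm\delta)$.

In a yes-instance, add the links $(t_s,h_s)$ for $s=(y,\ell(y))$, $y\in Y$, and the links $(o,u_{w,\ell(w)})$ for $w\in W$. Take such $s,s'$ with $\omega\in B_s$ and $\omega'\in B_{s'}$, and consider the route $t_s,h_s,o,t_{s'},h_{s'},g_{\omega'}$. The node $o$ reaches $t_{s'}$ with probability at least $1-(1-p\theta)^\kappa\ge1-\delta$. By Harris's inequality, $\Val\ge p^2(1-\delta)^3$.

In a no-instance, let $S$ be feasible and condition on the set $L$ of its live links. Write $|L|=\lambda n$. Define
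\[
\Lambda(y)=\{a:t_{y,a}\text{ is a tail in }L\},\qquad\Lambda'(w)=\{b:u_{w,b}\text{ is a head in }L\}.
\]
Call $y$ \emph{heavy} if $|\Lambda(y)|>C$, and \emph{light} otherwise. The sets of heavy vertices cover measure at most $\delta$. Let $T$ consist of the pairs $(y,a)$ with $y$ light and $a\in\Lambda(y)$, and write $|T|=\alpha n$. Seeds have no outgoing edges, so $A_\omega$ reaches a collector only if it contains a tail in $L$. By Lemma~\ref{lem:sets}(b), such $\omega$ have measure at most
\begin{equation}\label{eq:in}
1-\ee^{-\alpha}+2\delta .
\end{equation}

Call $s\in T$ \emph{fed} if some weak connection that starts at a head in $L$ and ends at $t_s$ is entirely live. At most a $2D/C'$ fraction of the vertices $w$ have $|\Lambda'(w)|>C'$. By Lemma~\ref{lem:sets}(a) and~\eqref{eq:const},
\begin{equation}\label{eq:fed}
\EE|\{s\in T:s\text{ is fed}\}|\le\theta\,C\,n\kappa\left(\frac{2D}{C'}+CC'\gamma\right)\le\frac{\delta n}2 .
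\end{equation}
Call $s\in T$ \emph{lucky} if it is fed or $t_s\in A_\omega$, and let $\xi n$ be the number of lucky pairs. Since $\mu(B_s)\le1/n$, the expectation of $\xi$ over $\omega$ and $X$ is at most $\delta/2+2/n\le\delta$.

Fix $\omega$ and $X$. A link of $L$ is \emph{productive} if its tail is reached from $A_\omega$ and its head has a path in $G$ to a collector. The collectors to which one node has paths in $G$ all belong to a single set $B_s$. The last link on a live path to a collector is productive. Hence the reached collectors are covered by one set per productive link.

We charge each unlucky $s\in T$ to a link that is not productive. If $t_s$ is not reached, we charge a link that leaves $t_s$. Otherwise we charge the last link on a live path from $A_\omega$ to $t_s$. As $s$ is unlucky, this link exists and its head lies in the set $P_s$ formed by $t_s$ and the inner nodes of the weak connections into $t_s$. No node of $P_s$ has a path in $G$ to a collector. Links of the first kind have distinct unreached tails. Links of the second kind have reached tails, and their heads lie in the disjoint sets $P_s$. So no link is charged twice, and at most $(\lambda-\alpha+\xi)n$ links are productive. By Lemma~\ref{lem:sets}(b), the reached collectors have measure at most
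\begin{equation}\label{eq:out}
1-\ee^{-(\lambda-\alpha)}+\xi+\delta .
\end{equation}

By~\eqref{eq:in} and~\eqref{eq:out}, the value conditioned on $L$ is at most
\[
(1-\ee^{-\alpha})(1-\ee^{-(\lambda-\alpha)})+O(\delta)\le(1-\ee^{-\lambda/2})^2+O(\delta),
\]
because $1-\ee^{-x}$ is log-concave. By Chebyshev's inequality, $\lambda\le p+2\delta$ with probability at least $1-\delta$. Thus $\Val(S)\le(1-\ee^{-p/2})^2+O(\delta)$, and (i) follows for small $\delta$.

\medskip\noindent\emph{Part (ii).} For each $y$, add a node $f_y$ with strong connections to all the nodes $t_{y,a}$, and add $N$ private \emph{sources} with edges into $f_y$. Every node now has its own content. Let $\Val'(S)$ be the probability that $f_{y_0}$ reaches $g_{\omega'}$, for uniform $y_0$ and $\omega'$. Apart from a number of pairs linear in $N$, only pairs formed by a source and a leaf, neither an endpoint of a link, can be connected. So $\sigma(S)=p^2N^2n|\Omega|(\Val'(S)\pm\delta)$ for a polynomially large $N$. In a yes-instance, the same links give $\Val'\ge p^2(1-\delta)^4$.

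In a no-instance, let $Q_y$ be the set of nodes to which $f_y$ has a path in $G$. Let $T'$ be the set of light $y$ such that $Q_y$ contains a tail in $L$, and now write $|T'|=\alpha n$. The node $f_{y_0}$ reaches a collector only if $y_0$ is heavy or lies in $T'$, which has probability at most $\alpha+\delta$. Call $y\in T'$ lucky if $y=y_0$ or some $(y,a)\in T$ is fed.

For each unlucky $y\in T'$, take a link of $L$ with tail $z\in Q_y$. We charge this link if $z$ is not reached, and otherwise the last link on a live path to $z$. In the latter case the head lies in $Q_y$, or is a source of $f_y$, or is an inner node of a weak connection into $Q_y$. As before, the charged links are distinct and not productive. So~\eqref{eq:out} holds again, with $\EE\xi\le\delta$. The value conditioned on $L$ is at most $\alpha(\lambda-\alpha)+O(\delta)\le\lambda^2/4+O(\delta)$, and hence $\Val'(S)\le p^2/4+O(\delta)$.

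\medskip\noindent\emph{Part (iii).} Use the network of part (i) with $p=1/2$ and the single seed $o$. All non-edges are candidates of unit cost. The \emph{special} ones, $(t_s,h_s)$ and $(o,u_{w,b})$, have probability $1$, and the \emph{ordinary} ones have probability $\beta=\delta$. In a yes-instance, the same links make $o$ reach each collector with probability at least $(1-\delta)^2$.

In a no-instance, with probability at least $1-\delta$ at most $3\delta n$ ordinary links are live. A productive special link has the form $(t_s,h_s)$, where $s$ belongs to a heavy vertex, or $s$ is fed, or $P_s$ contains the head of a live ordinary link. By~\eqref{eq:fed} and $\mu(B_s)\le1/n$, the reached collectors have expected measure $O(\delta)$.
\end{proof}

\subsection{Approximation algorithm}\label{sec:alg}

\begin{theorem}\label{th:alg}
Fix $d$, $0<\beta\le q\le1$, and $\epsilon>0$. On $(d,\beta,q)$-instances of \MIMA, Algorithm~\ref{alg:relay} runs in polynomial time and, with high probability, returns a feasible set $S$ with $\sigma(S)\ge(\tau(q)-\epsilon)\OPT$.
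\end{theorem}

We start with a subroutine for coverage with a fraction of the budget. It combines the concave Poisson relaxation of~\cite{DRY11} with pipage rounding~\cite{AS04}.

\begin{lemma}\label{lem:half}
Consider items $e$ of cost $c_e\in(0,1]$, each live independently with probability $p_e\in(0,q]$. Let
\[
f(J)=f_0+\sum_{R}w_R\,\PP[R\text{ contains a live item of }J],
\]
where the sets $R$ and the numbers $f_0,w_R\ge0$ are given explicitly. Given $k'$, $\lambda\in(0,1]$ and $\delta>0$, we can find in polynomial time a set $J$ with $c(J)\le\lambda k'+1$ such that, whenever $c(J^*)\le k'$,
\[
f(J)\ge\rho f(J^*)-\delta,\qquad\text{where }\rho=(1-\ee^{-\lambda q})/q .
\]
\end{lemma}
\begin{proof}
Maximize, within $\delta$, the concave function
\[
\Psi(x)=f_0+\sum_Rw_R\Big(1-\exp\big(-\textstyle\sum_{e\in R}p_ex_e\big)\Big)
\]
subject to $0\le x_e\le1$ and $\sum_ec_ex_e\le\lambda k'$. We claim that $\Psi(\lambda\mathbf 1_{J^*})\ge\rho f(J^*)$, term by term. Fix $R$, and let $s=\sum_{e\in R\cap J^*}p_e/q$ and $a=\ee^{-\lambda q}$. The term of $\Psi$ is $w_R(1-a^s)$.

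If $s\le1$, the probability in $f$ is at most $qs$, and $1-a^s\ge s(1-a)=\rho qs$ by concavity. If $s\ge1$, it is at most $1-(1-q)^s$, because $1-p_e\ge(1-q)^{p_e/q}$. The function $(1-a^s)/(1-a)$ is then nondecreasing in $a$, and $a\ge1-q$. So $1-a^s\ge\rho(1-(1-q)^s)$. As $\rho\le1$, the claim follows.

The function $F(x)=f_0+\sum_Rw_R(1-\prod_{e\in R}(1-p_ex_e))$ is at least $\Psi(x)$ and equals $f$ at integral points. It is convex along any line that raises one coordinate and lowers another. While two coordinates are fractional, move along such a line at constant cost to its better endpoint. At the end, round up the last fractional coordinate.
\end{proof}

\paragraph{The relay.} Fix a small $\delta>0$. Choose $M\ge2/\delta$ such that
\begin{equation}\label{eq:M}
2(1-\beta)^M+N^2(1-\beta^2)^{N-2}\le\delta\qquad\text{for all }N\ge M .
\end{equation}
We assume $|V|\ge2M$, as smaller instances can be enumerated.

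Associate with each node $v$ the vector $(p(\cdot,v),c(\cdot,v),p(v,\cdot),c(v,\cdot))$. These vectors lie in the $\ell_\infty$ unit ball of a subspace of dimension at most $4d$. By the usual volume bound, a maximal $(\delta\beta/2)$-separated subset of them has at most $(1+4/(\delta\beta))^{4d}$ elements. Assigning each node to a nearest element partitions $V$ into a constant number of \emph{classes} of diameter at most $\delta\beta$.

The \emph{relay} $Z$ consists of one seed, $2M$ nodes of each class (or the whole class if it is smaller), $M$ nodes chosen greedily for $\inn$, and $M$ nodes chosen greedily for $\out$. Each greedy step comes within $1/M$ of the largest marginal gain. The size of $Z$ lies between $M$ and a constant $z_0$. By submodularity, $M$ times the marginal gain of any node over $Z$ is at most $\inn(Z)+1\le2\,\inn(Z)$, and likewise for $\out$. So for every $v$,
\begin{equation}\label{eq:marg}
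\inn(Z\cup\{v\})\le(1+\delta)\,\inn(Z),\qquad\out(Z\cup\{v\})\le(1+\delta)\,\out(Z).
\end{equation}

Let $P$ consist of $Z$ and the nodes $t$ for which at least $M$ pairs $(t,z)$, $z\in Z$, are not candidates. Define $Q$ in the same way from the pairs $(z,h)$. The \emph{entry links} are the candidates in $(V\setminus P)\times Z$. The \emph{exit links} are the candidates in $Z\times(V\setminus Q)$. Let $S_Z$ be the set of candidates in $Z\times Z$.

For a set $J$ of entry links, let $\tilde J$ consist of $P$ and the tails of the live links of $J$. For a set $K$ of exit links, let $\tilde K$ consist of $Q$ and the heads of the live links of $K$. Define
\begin{gather*}
\mathcal I(J)=\EE\,\inn(\tilde J),\qquad \mathcal O(K)=\EE\,\out(\tilde K),\\
\Phi(J,K)=\sum_{i,v}\PP\big[A_i\to v,\text{ or both }A_i\to\tilde J\text{ and }\tilde K\to v\big].
\end{gather*}
Thus $\Phi$ is the spread that a perfectly reliable relay would give.

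\begin{algorithm2e}[t]
\caption{Relay algorithm for \MIMA.}\label{alg:relay}
\KwIn{A $(d,\beta,q)$-instance and a small $\delta>0$}
\KwOut{A set $S$ of links with $c(S)\le k$}
\lIf{$k\le(z_0^2+2)/\delta$}{\Return the feasible set of largest estimated spread}
Build the relay $Z$\;
$k':=(1+\delta)k$ and $\lambda:=(1-\delta)/(2+2\delta)$\;
Choose exit links $K$ by applying Lemma~\ref{lem:half} to $\mathcal O(\cdot)$\;
Choose entry links $J$ by applying Lemma~\ref{lem:half} to $\Phi(\cdot,K)-\sigma_0$\;
\Return $J\cup K\cup S_Z$\;
\end{algorithm2e}

The next lemma shows that the real relay is almost perfect. The loss must be multiplicative, since the connection probabilities may be very small.

\begin{lemma}\label{lem:real}
For all $J$ and $K$, $\sigma(J\cup K\cup S_Z)\ge(1-\delta)\Phi(J,K)$.
\end{lemma}
\begin{proof}
Fix $i$ and $v$. Let $\mathcal B$ be the event $A_i\to v$, and let $\mathcal E$ be the event that $A_i\to\tilde J$ and $\tilde K\to v$. A shortest path from $A_i$ to $\tilde J$ uses no edge with tail in $P$. A shortest path from $\tilde K$ to $v$ uses no edge with head in $Q$. No link of $J\cup K$ lies in $P\times Q$. Hence $\mathcal E$ is determined by the coins outside $P\times Q$.

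Fix these coins so that $\mathcal E$ holds. Then $A_i$ reaches some $t\in P$, possibly through a link of $J$, and some $h\in Q$ reaches $v$. Either $t\in Z$, or $t$ has $M$ edges of probability at least $\beta$ into $Z$. The symmetric statement holds for $h$. Every ordered pair in $Z$ carries an edge or link of probability at least $\beta$, so any two nodes of $Z$ are joined by $|Z|-2$ disjoint paths of length two. All these edges and links lie in $P\times Q$. By~\eqref{eq:M}, $t$ reaches $h$ with probability at least $1-\delta$. So $A_i$ reaches $v$ with probability at least $\PP[\mathcal B\cup\mathcal E]-\delta\,\PP[\mathcal E]\ge(1-\delta)\PP[\mathcal B\cup\mathcal E]$.
\end{proof}

We now bound the optimum by a product, however its links are arranged.

\begin{lemma}\label{lem:upper}
There are sets $J^*$ of entry links and $K^*$ of exit links, each of cost at most $(1+\delta)k$, such that
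\[
\OPT\le\sigma_0+\frac{1+\delta}{(1-\delta)^4}\,\mathcal I(J^*)\,\mathcal O(K^*).
\]
\end{lemma}
\begin{proof}
Let $S^*$ be optimal. Let $L$ be the set of its live links, with tails $T_L$ and heads $H_L$.

Fix $L$, $i$ and $v$. Reveal the set $F$ reached from $A_i$ in $X$, which requires only the coins of edges with tail in $F$. Suppose that $A_i$ reaches $v$ with the links of $L$ but not without them. Then $F$ meets $T_L$, and $X$ contains a path from $H_L$ to $v$. This path avoids $F$, because $v\notin F$, so its coins have not been revealed. The event therefore has probability at most $\PP[A_i\to T_L]\,\PP[H_L\to v]$. (This is a case of the van den Berg--Kesten inequality~\cite{BK85}.) Summing over $i$ and $v$ gives
\[
\OPT\le\sigma_0+\EE[f(L)g(L)],\quad\text{where } f(L)=\inn(P\cup T_L),\ g(L)=\out(Q\cup H_L).
\]

The variables $f(L)$ and $g(L)$ depend on the same coins, but they are concentrated. By~\eqref{eq:marg}, each difference $f(L)-f(L\setminus\{e\})$ is at most $\delta\,\inn(Z)\le\delta\,\EE f$. By submodularity, these differences sum to at most $f(L)$. The Efron--Stein inequality gives $\mathrm{Var}f\le\delta(\EE f)^2$, and the same holds for $g$. By the Cauchy--Schwarz inequality, $\EE[fg]\le(1+\delta)\,\EE f\,\EE g$.

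It remains to redirect the links to the relay. For each $t\notin P$, keep the links of $S^*$ that leave $t$, or any $M$ of them if there are more. Replace each kept link $(t,v)$ by an entry link $(t,z)$ with $z$ in the class of $v$, using distinct links. If the class lies in $Z$, take $z=v$. Otherwise $Z$ has $2M$ nodes of the class, and fewer than $M$ of them fail to form a candidate with $t$. Let $J^*$ be the resulting set.

A replacement multiplies the cost by at most $1+\delta$ and the probability by at least $1-\delta$. Moreover, $M$ links include a live one with probability at least $1-\delta$. Hence $\PP[t\in\tilde J^*]\ge(1-\delta)^2\,\PP[t\in T_L]$. In both random sets, the nodes outside $P$ appear independently. By scaling, $\mathcal I(J^*)\ge(1-\delta)^2\,\EE f$. The set $K^*$ is obtained symmetrically.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:alg}]
In the first line of the algorithm, a feasible set has at most $k/\beta=O(1)$ links, so the enumeration is polynomial. Otherwise the output costs at most $2(\lambda k'+1)+z_0^2=(1-\delta)k+2+z_0^2\le k$.

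After sampling, both functions have the form required by Lemma~\ref{lem:half}. For $\mathcal O$ there is one term for each sample of $X$ and each node $v$. The term is constant if $Q\to v$, and otherwise its set $R$ consists of the exit links whose heads reach $v$. For $\Phi(\cdot,K)-\sigma_0$ there is one term for each sample of $(X,\tilde K)$ and each pair $(i,v)$ with $A_i\not\to v$ and $\tilde K\to v$. The term is constant if $A_i\to P$, and otherwise $R$ consists of the entry links whose tails are reached from $A_i$. We include the sampling errors in the additive $\delta$.

Let $\rho=(1-\ee^{-\lambda q})/q\le1/2$, and take $J^*,K^*$ from Lemma~\ref{lem:upper}. Since $\mathcal O\ge1$, we have $\mathcal O(K)\ge(\rho-\delta)\mathcal O(K^*)$. By Harris's inequality, $\Phi(J^*,K)\ge\mathcal I(J^*)\mathcal O(K)$. Therefore
\begin{align*}
\Phi(J,K)&\ge\sigma_0+\rho\big(\Phi(J^*,K)-\sigma_0\big)-\delta\\
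&\ge(1-\rho)\sigma_0+\rho(\rho-\delta)\,\mathcal I(J^*)\mathcal O(K^*)-\delta\\
&\ge\rho(\rho-\delta)\big(\sigma_0+\mathcal I(J^*)\mathcal O(K^*)\big)-\delta .
\end{align*}
The last step uses $1-\rho\ge\rho^2$. It is the reason why the overlap with the old spread costs nothing. Lemmas~\ref{lem:real} and~\ref{lem:upper}, together with $\OPT\ge1$, give $\sigma(S)\ge(\rho^2-O(\delta))\OPT$. Finally, $\rho^2\to\tau(q)$ as $\delta\to0$.
\end{proof}

\section{The \MCI problem}\label{sec:mci}

In \MCI we are given a directed graph $G$, weights $a_v,b_v\ge0$, and an integer $k$. We add a set $S$ of at most $k$ links to maximize $\sigma(S)=\sum a_ub_v$, where the sum is over the pairs $(u,v)$ such that $u$ reaches $v$ in the augmented graph $G(S)$. With unit weights, this is the $1$-uniform all-pairs case of \MIMA. Here an efficient algorithm can use a link in both roles, so it need not halve the budget.

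\begin{theorem}\label{th:mci}
For every fixed $\epsilon>0$, \MCI has a randomized polynomial-time algorithm with approximation factor $(1-1/\ee)^2-\epsilon$. It is $NP$-hard to approximate \MCI within $(1-1/\ee)^2+\epsilon$, even on acyclic graphs with unit weights.
\end{theorem}

Fix a small $\delta>0$, and let $r=\lceil1/\delta\rceil$ and $R=3r+1$. We assume that $k$ exceeds a large constant depending on $\delta$, since otherwise we can enumerate all solutions. Let $\In(T)$ be the set of nodes that reach $T$ in $G$, and let $\Out(H)$ be the set of nodes reached from $H$ in $G$. If $|T|,|H|\le2k$, then
\begin{equation}\label{eq:prod}
a(\In(T))\,b(\Out(H))\le36\,\OPT .
\end{equation}
Indeed, split each of $T$ and $H$ into six parts of size at most $\lfloor k/2\rfloor$, and put a cycle through the best part of each.

Call a pair $(T,H)$ of node sets \emph{closed} if $T\subseteq\Out(H)$ and $H\subseteq\In(T)$. Unions of closed pairs are closed. Let $\Gamma(T,H)$ be the sum of $a_ub_v$ over all $u\in\In(T)$ and $v\in\Out(H)$ with $u\not\to v$.

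Eswaran and Tarjan~\cite{ET76} proved that an acyclic graph with $s$ sources, $t$ sinks and no isolated vertex can be made strongly connected, in polynomial time, by adding $\max(s,t)$ arcs. Apply this to the bipartite graph that records reachability from a copy of $H$ to a disjoint copy of $T$. We obtain that a closed pair can be turned into a set $S$ of links with
\begin{equation}\label{eq:ET}
|S|\le\max(|T|,|H|),\qquad\sigma(S)\ge\sigma_0+\Gamma(T,H).
\end{equation}
The next lemma is an approximate converse.

\begin{lemma}\label{lem:closed}
Some closed pair has $|T|,|H|\le k+2r$ and $\sigma_0+\Gamma(T,H)\ge(1-72\delta)\OPT$.
\end{lemma}
\begin{proof}
Let $S^*$ be optimal, with tails $T^*$ and heads $H^*$. Every newly connected pair lies in $U\times U'$, where $U=\In(T^*)$ and $U'=\Out(H^*)$. We may assume $a(U)b(U')>0$. Let $Z$ consist of $r$ independent samples from $U$, drawn in proportion to $a$, and $r$ from $U'$, drawn in proportion to $b$.

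Suppose that $u\in U$ reaches a fraction $x$ of $b(U')$ in $G(S^*)$. Then its new pairs weigh at most $a_u\,x\,b(U')$, and $u$ fails to reach $Z$ with probability at most $(1-x)^r$. We have $x(1-x)^r\le1/r$, and the same argument applies to $v\in U'$. By~\eqref{eq:prod}, we can fix $Z$ so that all new pairs $(u,v)$, except for weight $72\delta\,\OPT$, have paths in $G(S^*)$ from $u$ to $Z$ and from $Z$ to $v$.

Call a link $(t,h)\in S^*$ \emph{supplied} if $Z$ reaches $t$ in $G(S^*)$, and \emph{drained} if $h$ reaches $Z$ in $G(S^*)$. Start from $T=H=Z$. If a link is both supplied and drained, add $t$ to $T$ and $h$ to $H$. If it is only drained, add $t$ to both sets. If it is only supplied, add $h$ to both sets.

To see that the pair is closed, take a link $(t,h)$ that is both supplied and drained, and a path from $Z$ to $t$. If the path contains no link, then $t\in\Out(Z)$. Otherwise its last link is both supplied and drained, so its head lies in $H$ and reaches $t$ in $G$. Symmetrically, $h\in\In(T)$.

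Finally, the first link on a path from $u$ to $Z$, if there is one, is drained. So every node that reaches $Z$ in $G(S^*)$ lies in $\In(T)$. Symmetrically, every node reached from $Z$ lies in $\Out(H)$.
\end{proof}

A \emph{block} is a closed pair $B=(T_B,H_B)$ with $|T_B|,|H_B|\le R$. There are polynomially many blocks. Blocks of constant size play a similar role in adaptive seeding~\cite{BPRSS16}. Let $\mathcal P$ be the polytope of the vectors $(x,y,z)$, with entries in $[0,1]$, that satisfy
\begin{gather*}
\sum_Bx_B|T_B|\le(1+3\delta)k,\qquad\sum_Bx_B|H_B|\le(1+3\delta)k,\\
y_u\le\sum_{B:\,u\in\In(T_B)}x_B,\qquad z_v\le\sum_{B:\,v\in\Out(H_B)}x_B\qquad\text{for all }u,v .
\end{gather*}
We write $\Gamma(y,z)=\sum_{u\not\to v}a_ub_vy_uz_v$. Fix the pair $(T,H)$ of Lemma~\ref{lem:closed}, and let $y^*$ and $z^*$ be the indicator vectors of $\In(T)$ and $\Out(H)$.

\begin{lemma}\label{lem:blocks}
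There is $x^*$ such that $(x^*,y^*,z^*)\in\mathcal P$.
\end{lemma}
\begin{proof}
Take disjoint copies of $T$ and $H$. Let each element point to an element of the other side that witnesses closedness. A component of the pointer graph with at most $r$ elements is a block.

In a larger component, delete one pointer of its unique cycle. This leaves an in-tree with at least $r$ arcs. Partition its arcs into subtrees with between $r$ and $3r$ arcs. To do so, while more than $3r$ arcs remain, take a deepest vertex with at least $r$ arcs below it, and cut off branches at this vertex with between $r$ and $2r$ arcs in total. Each subtree becomes a block once the node at its root is put on both sides.

An element is a non-root of at most one subtree, and there are at most $(|T|+|H|)/r$ subtrees. So the sizes of the blocks on each side sum to at most $(1+2\delta)(k+2r)\le(1+3\delta)k$. The blocks cover $T$ and $H$, and $x^*$ is their indicator vector.
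\end{proof}

We maximize the bilinear function $\Gamma$ by exhaustive sampling, following the approach of Arora, Karger, and Karpinski~\cite{AKK99}. The graph need not be dense, so we have to bound the error in terms of $\OPT$.

\begin{lemma}\label{lem:bilinear}
In polynomial time we can find $(x,y,z)\in\mathcal P$ with $\Gamma(y,z)\ge\Gamma(T,H)-145\delta\,\OPT$.
\end{lemma}
\begin{proof}
Let $m_v(y)=\sum_{u\to v}a_uy_u$, so that $\Gamma(y,z)=\sum_vb_vz_v(a\cdot y-m_v(y))$. Let $\alpha=a(\In(T))$, which we may assume positive. We try polynomially many values $\hat\alpha$, one of which lies in $[(1-\delta)\alpha,\alpha]$. We also try all sequences of $j=\lceil\delta^{-2}\rceil$ nodes. Let $\hat\varphi_v$ be the fraction of the sequence that reaches $v$ in $G$, and set $\nu_v=\hat\alpha(\hat\varphi_v+3\delta)$. By linear programming, maximize
\[
\Theta(y,z)=\sum_vb_vz_v(\hat\alpha-\nu_v)-\sum_vb_v\big(m_v(y)-\nu_v\big)_+
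\]
over $\mathcal P$, subject to $a\cdot y\ge\hat\alpha$. Return the solution with the largest $\Gamma$. Every feasible point has $\Gamma\ge\Theta$, since $z_vm_v(y)\le z_v\nu_v+(m_v(y)-\nu_v)_+$.

Consider the correct $\hat\alpha$, for which $(x^*,y^*,z^*)$ is feasible. Draw the sequence from $\In(T)$ in proportion to $a$. Then $\hat\varphi_v$ has mean $\varphi_v=m_v(y^*)/\alpha$ and variance at most $\delta^2\varphi_v$. For $\delta\le1/3$ we have $\alpha(\hat\varphi_v+\delta)\le\nu_v\le\alpha(\hat\varphi_v+3\delta)$. Therefore
\begin{gather*}
\EE[\hat\alpha-\nu_v]\ge\alpha(1-\varphi_v-4\delta),\\
\EE\big(m_v(y^*)-\nu_v\big)_+\le\frac\alpha\delta\,\EE(\varphi_v-\hat\varphi_v)^2\le\delta\,m_v(y^*).
\end{gather*}
Since $\sum_vb_vm_v(y^*)\le\sigma_0$, we obtain
\[
\EE\,\Theta(y^*,z^*)\ge\Gamma(T,H)-4\delta\,\alpha\,b(\Out(H))-\delta\sigma_0 .
\]
Some sequence attains this expectation, and~\eqref{eq:prod} completes the proof.
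\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:mci}]
Take the point given by Lemma~\ref{lem:bilinear}, and select each block $B$ independently with probability $(1-4\delta)x_B$. If the sizes of the selected blocks sum to at most $k$ on each side, apply~\eqref{eq:ET} to their union. Otherwise return $\emptyset$.

Fix $u\not\to v$. Some selected block has $u\in\In(T_B)$ with probability at least $1-\ee^{-(1-4\delta)y_u}\ge(1-4\delta)(1-1/\ee)y_u$. The analogous bound holds for $v$. By Harris's inequality, both are covered with probability at least the product of the two bounds.

Order the blocks, and condition on the first selected block that covers $u$ and the first that covers $v$. This forces at most two blocks to be selected and some others to be absent. The rest remain independent. On each side, their total size has mean at most $(1-\delta)k$ and variance at most $Rk$. For large $k$, Chebyshev's inequality shows that both totals are at most $k-2R$ with probability at least $1-\delta$. Hence
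\[
\EE\,\sigma(S)\ge\sigma_0+(1-\delta)(1-4\delta)^2(1-1/\ee)^2\,\Gamma(y,z)\ge\big((1-1/\ee)^2-O(\delta)\big)\OPT,
\]
by Lemmas~\ref{lem:closed} and~\ref{lem:bilinear}. Since $\sigma(S)\le\OPT$ always holds, repeating the rounding gives this bound with high probability, at a further loss of $\delta$.

For the hardness, take the set system of Section~\ref{sec:hard} and $k=n$. Create an edge $(h_s,t_s)$ for each $s$, and $N$ sources and $N$ sinks for each $\omega\in\Omega$. Whenever $\omega\in B_s$, the sources of $\omega$ have edges to $t_s$, and $h_s$ has edges to the sinks of $\omega$. The graph is acyclic.

In a yes-instance, let $B_{s_1},\dots,B_{s_n}$ cover $\Omega$. The links $(t_{s_j},h_{s_{j+1}})$, with indices modulo $n$, connect all $N^2|\Omega|^2$ source--sink pairs.

In a no-instance, consider a source of $\omega$ and a sink of $\omega'$ that are not endpoints of links. They are connected only if some $t_s$ with $\omega\in B_s$ is a tail and some $h_{s'}$ with $\omega'\in B_{s'}$ is a head. By Lemma~\ref{lem:sets}(b), there are at most $(1-1/\ee+\delta)^2N^2|\Omega|^2$ such pairs. The number of other connected pairs is at most linear in $N$, and it is negligible for a polynomially large $N$.
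\end{proof}

\section{Conclusion and future research}

We have determined the approximation threshold of link recommendation with many contents, for link probabilities and costs of fixed rank that are bounded away from zero and available between all pairs of users. The threshold depends only on the upper bound on the link probabilities, and a relay with two coverage computations attains it. We have also determined the threshold of \MCI on general directed graphs.

Several questions remain. For $p$-uniform all-pairs instances with $p<1$, our bounds $\tau(p)$ and $1/4$ meet only as $p\to0$. The relay concentrates the new links on a few users, so our results do not cover the per-user caps of~\cite{CRRB12}. It would also be useful to have a running time polynomial in $1/\beta$ for all budgets, and to find the thresholds for undirected networks and for the Linear Threshold Model.

\begin{thebibliography}{99}
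\bibitem{AS04} A.~Ageev and M.~Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.} 8, 2004.
\bibitem{AKK99} S.~Arora, D.~Karger, and M.~Karpinski. Polynomial time approximation schemes for dense instances of NP-hard problems. \emph{J. Comput. Syst. Sci.} 58, 1999.
\bibitem{ALMSS98} S.~Arora, C.~Lund, R.~Motwani, M.~Sudan, and M.~Szegedy. Proof verification and the hardness of approximation problems. \emph{J. ACM} 45, 1998.
\bibitem{BPRSS16} A.~Badanidiyuru, C.~Papadimitriou, A.~Rubinstein, L.~Seeman, and Y.~Singer. Locally adaptive optimization: adaptive seeding for monotone submodular functions. \emph{SODA}, 2016.
\bibitem{BK85} J.~van den Berg and H.~Kesten. Inequalities with applications to percolation and reliability. \emph{J. Appl. Probab.} 22, 1985.
\bibitem{B24} A.~Bhaskara, A.~Crane, S.~Jain, M.~M.~H.~U. Mazumder, B.~D. Sullivan, and P.~Yalamanchili. Optimizing probabilistic propagation in graphs by adding edges. arXiv:2407.02624.
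\bibitem{BLM13} S.~Boucheron, G.~Lugosi, and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CCPV11} G.~Calinescu, C.~Chekuri, M.~P\'al, and J.~Vondr\'ak. Maximizing a monotone submodular function subject to a matroid constraint. \emph{SIAM J. Comput.} 40, 2011.
\bibitem{CFGL} M.~Castiglioni, D.~Ferraioli, N.~Gatti, and G.~Landriani. Election manipulation on social networks: seeding, edge removal, edge addition. arXiv:1911.06198.
\bibitem{CRRB12} V.~Chaoji, S.~Ranu, R.~Rastogi, and R.~Bhatt. Recommendations to boost content spread in social networks. \emph{WWW}, 2012.
\bibitem{CST24} X.~Chen, Y.~Song, and J.~Tang. Link recommendation to augment influence diffusion with provable guarantees. \emph{WWW}, 2024.
\bibitem{CDM19} F.~Cor\`o, G.~D'Angelo, and V.~Mkrtchyan. On the fixed-parameter tractability of the maximum connectivity improvement problem. arXiv:1904.12000.
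\bibitem{CDP20} F.~Cor\`o, G.~D'Angelo, and C.~M. Pinotti. Adding edges for maximizing weighted reachability. \emph{Algorithms} 13(3):68, 2020.
\bibitem{CDV19} F.~Cor\`o, G.~D'Angelo, and Y.~Velaj. Recommending links to maximize the influence in social networks. \emph{IJCAI}, 2019.
\bibitem{DSV17} G.~D'Angelo, L.~Severini, and Y.~Velaj. Selecting nodes and buying links to maximize the information diffusion in a network. arXiv:1706.06466.
\bibitem{DSV19} G.~D'Angelo, L.~Severini, and Y.~Velaj. Recommending links through influence maximization. \emph{Theoret. Comput. Sci.} 764, 2019. arXiv:1706.04368.
\bibitem{DRY11} S.~Dughmi, T.~Roughgarden, and Q.~Yan. From convex optimization to randomized mechanisms: toward optimal combinatorial auctions. \emph{STOC}, 2011.
\bibitem{ET76} K.~P. Eswaran and R.~E. Tarjan. Augmentation problems. \emph{SIAM J. Comput.} 5, 1976.
\bibitem{F98} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM} 45, 1998.
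\bibitem{H60} T.~E. Harris. A lower bound for the critical probability in a certain percolation process. \emph{Proc. Cambridge Philos. Soc.} 56, 1960.
\bibitem{KKT15} D.~Kempe, J.~Kleinberg, and \'E.~Tardos. Maximizing the spread of influence through a social network. \emph{Theory Comput.} 11, 2015.
\bibitem{R98} R.~Raz. A parallel repetition theorem. \emph{SIAM J. Comput.} 27, 1998.
\bibitem{S10} D.~Sheldon et al. Maximizing the spread of cascades using network design. \emph{UAI}, 2010.
\bibitem{Y19} W.~Yang, J.~Ma, Y.~Li, R.~Yan, J.~Yuan, W.~Wu, and D.~Li. Marginal gains to maximize content spread in social networks. \emph{IEEE Trans. Comput. Soc. Syst.}, 2019.
\end{thebibliography}

\end{document}
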